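\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{hyp}[theorem]{Assumption}
\def\E{\mathbb E}\def\bP{\mathbb P}\def\bR{\mathbb R}\def\bX{\mathbb X}\def\bY{\mathbb Y}
\def\cW{\mathcal W}\def\cL{\mathcal L}\def\cP{\mathcal P}\def\cE{\mathcal E}
\def\cF{\mathcal F}\def\cN{\mathcal N}\def\cQ{\mathcal Q}
\def\1{\mathbf 1}\def\dd{\,\mathrm d}
\DeclareMathOperator{\val}{val}\DeclareMathOperator{\osc}{osc}\DeclareMathOperator{\dist}{dist}

\title{Wasserstein training on small batches yields rate-optimal quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a model with $N$ equally weighted atoms that is trained, in the $1$-Wasserstein distance, on empirical measures of $k$ points. This is the objective used when conditional distributions are learned from nearest-neighbor labels. For a positive H\"older density on the cube of dimension $d\ge3$, each label has error at least of order $k^{-1/d}$, and the triangle inequality gives the same order for the trained model. We prove that the model does better. If $d\ge5$, every minimizer of the expected loss has error of order $N^{-1/d}$, the best possible with $N$ atoms, for all $k\le N\le k^{1+c}$. In every dimension $d\ge3$, the minimizer over all probability measures is polynomially more accurate than its labels. Both facts come from a growth inequality for the expected loss, with sharp exponent $d+1$. The proof connects the optimal allocation of Lebesgue measure to a Poisson process with discrepancy theory and the Pompeiu problem. We also give a finite-sample version for conditional distributions.
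\end{abstract}

\section{Introduction}
One way to learn a conditional distribution is to fit a model to local empirical measures. In the method of B\'en\'ezet, Cheng and Jaimungal \cite{BCJ24}, the label at a query point is the empirical measure of the responses of its $k$ nearest neighbors. A network outputs $N$ equally weighted atoms, and the loss is the $1$-Wasserstein distance $\cW$. When data are abundant, the network sees many labels drawn from nearly the same law $\mu$, so that training minimizes
\begin{equation}\label{eq:loss}
\cL_k(\nu):=\E\,\cW(\hat\mu_k,\nu),\qquad \hat\mu_k:=\frac1k\sum_{i=1}^k\delta_{Y_i},\quad Y_1,\dots,Y_k\ \text{i.i.d.\ with law }\mu .
\end{equation}

A simple example shows what can go wrong. Let $\mu$ be uniform on $[0,1]$. On the line, $\cW$ is the $L^1$ distance between quantile functions. Hence the unique minimizer of $\cL_k$ is $\frac1k\sum_i\delta_{m_i}$, where $m_i$ is the median of the $i$-th order statistic. A model with $100k$ atoms stacks them in $k$ piles, and the additional atoms are wasted.

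In dimension $d\ge3$, the triangle inequality places the minimizers within $O(k^{-1/d})$ of $\mu$, which is the error of a single label. The example suggests that this is the end of the matter. However, the networks in \cite{BCJ24} were found to be more accurate than their labels. The authors call this effect \emph{extra correction}. They leave open when it occurs, and they propose varying the ratio of $N$ to $k$. We determine the effect of that ratio on the minimizers of \eqref{eq:loss}.

\subsection{Main contributions}
Let $\mu$ have a positive H\"older density on $[0,1]^d$. Our main result, Theorem~\ref{thm:main}, shows that the additional atoms are not wasted when $d\ge3$. If $d\ge5$, every $N$-atom minimizer $\nu$ of $\cL_k$ satisfies
\[
\cW(\nu,\mu)\sim N^{-1/d}\qquad\text{for all }k\le N\le k^{1+c}.
\]
Up to a constant, the atoms are placed as well as if $\mu$ were known. For $d=3,4$ we obtain the same optimal order in a truncated Wasserstein distance, and a smaller polynomial gain in $\cW$. In particular, for every $d\ge3$ the bias of the unrestricted minimizer of \eqref{eq:loss} is polynomially smaller than $k^{-1/d}$.

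The theorem follows from two estimates with matching exponents. Theorem~\ref{thm:growth} says that, for $d\ge5$ and up to a polynomially small remainder, a measure at distance $hk^{-1/d}$ from $\mu$, with $h\le1$, has excess loss at least of order $h^{d+1}k^{-1/d}$. It assumes no regularity of that measure. Theorem~\ref{thm:atoms} says that $N$ atoms can achieve an excess loss of order $kN^{-1-1/d}$, which is the same quantity with $h=(k/N)^{1/d}$. Theorem~\ref{thm:cond} transfers the conclusion to nearest-neighbor training on a finite data set.

\subsection{Related works}
\subsubsection{Wasserstein losses computed on batches}
The rate $M^{-1/(d_\bX+d)}$ for the nearest-neighbor labels, with $M$ data points and features of dimension $d_\bX$, is proved in \cite{BCJ24}. It is minimax over Lipschitz kernels \cite{PMK26}. The guarantee for the trained network in \cite{BCJ24} passes through the triangle inequality, so it cannot detect an improvement over the labels.

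It is well known that \eqref{eq:loss} need not be minimized at $\mu$; see \cite{B+17}, and \cite{F+20,SEKS21} for related batch losses. On the line, barycenters of empirical measures are given by order statistics \cite{BGKL18}. For the quadratic cost in higher dimension, \cite[Section 2.1.3]{BJGR19} suggests a bias of order $k^{-1/d}$ and leaves the question open. Recent work on batch transport \cite{BDN26} concerns the averaged plan between two fixed laws. We know of no published bound below $k^{-1/d}$ for the atomic or the unrestricted minimizers of \eqref{eq:loss} when $d\ge3$.

\subsubsection{Random matching and discrepancy}
The asymptotics of $\cL_k(\mu)$ are studied in \cite{DY95,BB13,GT21}, and we use the block decomposition that is standard there. Stationary optimal transport from Lebesgue measure to a Poisson process is due to Huesmann and Sturm \cite{HS13}. We need its potential together with a rate of approximation, so we give a separate construction.

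The exponent $d+1$ is the one in Beck's Fourier method for irregularities of distribution, where stratified sampling gives the matching construction \cite{BC87}. We borrow both ideas. That method averages over dilations of the test set. Our test sets are transport cells, whose volume is fixed, so we need a lower bound on every sphere of frequencies. For polyhedra such bounds are studied in \cite{BCT97}. At bounded frequencies we use a theorem of Williams \cite{Wil81}. The proof of Theorem~\ref{thm:atoms} counts degrees of freedom in the manner of covariance penalties \cite{Efr04}.

\subsection{Organization of the paper}
Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:weak} lists what remains open.

\section*{Notations and terminologies}
\begin{itemize}
\item[$\circ$] $|\cdot|$ is the Euclidean norm and $B(y,r)$ is a closed ball. Lebesgue measure is $\lambda$, and $|A|=\lambda(A)$. We write $\osc$ for supremum minus infimum.
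\item[$\circ$] For a finite signed measure $\psi$, $\|\psi\|_{\rm BL}$ is the supremum of $\int g\dd\psi$ over $1$-Lipschitz $g$ with $|g|\le1$, and $\widehat\psi$ is the Fourier transform.
\item[$\circ$] Isometries of $\bR^d$ are written $\iota(y)=z+Oy$. The measure $\mathrm d\iota$ is Lebesgue measure in $z$ times the Haar probability in $O$.
\item[$\circ$] The positive constants $c,C$ may change from line to line. They depend only on the dimensions, on the constants in the assumptions, and on $\beta$ below. We write $a\sim b$ if $cb\le a\le Cb$.
\end{itemize}

\section{Theoretical results}\label{sec:results}
\subsection{Setup}
Let $d\ge3$, and give $\bY=[0,1]^d$ the Euclidean norm. Fix $\alpha\in(0,1]$ and $\bar\rho\ge1$.

\begin{hyp}\label{hyp:law}
The law $\mu$ has a density $\rho$ on $\bY$ with $\bar\rho^{-1}\le\rho\le\bar\rho$ and $|\rho(y)-\rho(y')|\le\bar\rho\,|y-y'|^\alpha$.
\end{hyp}

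Let $\cP_N$ be the set of measures $\frac1N\sum_{j\le N}\delta_{y_j}$ with $y_j\in\bY$. Let $\cP_\infty$ be the set of all probability measures on $\bY$. Besides $\cW$, we use its truncation at the resolution of a label,
\[
\cW_k(\nu,\mu):=\sup\Big\{\int g\dd(\nu-\mu):\ g\text{ is $1$-Lipschitz and }|g|\le k^{-1/d}\Big\}.
\]
We have $\cL_k(\mu)\le Ck^{-1/d}$ by \cite{FG15}. Testing against $\dist(\cdot,\operatorname{supp}\nu)\wedge N^{-1/d}$ gives the usual quantization bound
\begin{equation}\label{eq:quant}
\cW(\nu,\mu)\ge\cW_k(\nu,\mu)\ge cN^{-1/d},\qquad \nu\in\cP_N,\quad k\le N<\infty .
\end{equation}
We set $\beta=1$ if $d\ge5$. We fix any $\beta\in(0,\frac34)$ if $d=4$, and any $\beta\in(0,\frac13)$ if $d=3$. Random optimizers are always chosen measurably.

\subsection{Results on the minimizers}
\begin{theorem}\label{thm:main}
There is $c_*>0$, depending only on $d$ and $\alpha$, such that the following holds under Assumption~\ref{hyp:law}. Let $1\le k\le N\le\infty$ and $N_*=N\wedge k^{1+c_*}$. Every minimizer $\nu$ of $\cL_k$ over $\cP_N$ satisfies
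\[
\cW_k(\nu,\mu)\le CN_*^{-1/d}\qquad\text{and}\qquad \cW(\nu,\mu)\le Ck^{-1/d}\,(k/N_*)^{\beta/d}.
\]
In particular, $\cW(\nu,\mu)\sim N^{-1/d}$ if $d\ge5$ and $N\le k^{1+c_*}$. Moreover, for every $d\ge3$,
\begin{equation}\label{eq:gap}
\min_{\cP_N}\cL_k-\min_{\cP_\infty}\cL_k\sim kN^{-1-1/d}\qquad\text{if }C\le k\le N\le k^{1+c_*}.
\end{equation}
\end{theorem}

\subsection{Results on the loss}
The first estimate bounds the distance to $\mu$ by the excess loss.

\begin{theorem}\label{thm:growth}
There are constants $c_0=c_0(d,\alpha)>0$ and $C_0$ such that, under Assumption~\ref{hyp:law}, for all $k\ge1$ and all $\nu\in\cP_\infty$, the number
\[
S:=k^{1/d}\big(\cL_k(\nu)-\cL_k(\mu)\big)+C_0k^{-c_0}
\]
is positive, and
\[
k^{1/d}\,\cW_k(\nu,\mu)\le CS^{\frac1{d+1}},\qquad k^{1/d}\,\cW(\nu,\mu)\le C\big(S^{\frac\beta{d+1}}+S\big).
\]
\end{theorem}

The second estimate improves the trivial bound $CN^{-1/d}$ by the factor $k/N$.

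\begin{theorem}\label{thm:atoms}
Under Assumption~\ref{hyp:law}, for each $N$ there is a random $\nu\in\cP_N$ such that, for every $k$ and every probability measure $\zeta$ on $\bY$ with $k$ atoms,
\[
\E\,\cW(\zeta,\nu)\le\cW(\zeta,\mu)+CkN^{-1-1/d}.
\]
\end{theorem}

\subsection{Comments on the rates}
\textbf{Sharpness.} The exponent $\frac1{d+1}$ in Theorem~\ref{thm:growth} cannot be increased, whatever the choice of $c_0>0$. Otherwise Theorem~\ref{thm:atoms}, applied with $N/k$ a small power of $k$, would contradict \eqref{eq:quant}.

\textbf{Origin of the exponent.} A label divides $\bY$ into $k$ transport cells. Take their diameter as the unit of length, and suppose that $\nu$ differs from $\mu$ at scale $h$. Then $\nu$ misweighs a cell by a relative amount of order at least $h^{(d+1)/2}$ in root mean square. The surplus has to be sent across the walls of the cell, at a cost that is quadratic in the surplus. On the line the walls sit at the quantiles of $\mu$ whatever the label is. This is why the example in the introduction behaves differently.

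\subsection{Towards conditional distributions}
Give $\bX=[0,1]^{d_\bX}$ the sup-norm, and let $x\mapsto P_x$ be a kernel from $\bX$ to $\bY$.

\begin{hyp}\label{hyp:data}
Each $P_x$ satisfies Assumption~\ref{hyp:law}, and $\cW(P_x,P_{x'})\le L\|x-x'\|_\infty$. The data $(X_m,Y_m)_{m\le M}$ are i.i.d., $X_m$ has a density bounded below by $\underline c>0$, and $Y_m$ has law $P_{X_m}$ given $X_m$.
\end{hyp}

Let $\check P^k_x$ be the empirical measure of the responses of the $k$ features nearest to $x$. Let $\cQ_{N,\Lambda}$ be the class of kernels $Q_x=\frac1N\sum_j\delta_{y_j(x)}$ in which each $y_j:\bX\to\bY$ is $\Lambda$-Lipschitz. This is an idealization of the networks in \cite{BCJ24}.

\begin{theorem}\label{thm:cond}
Under Assumption~\ref{hyp:data}, let $k\le N\le k^{1+c_*}$, $\Lambda\ge N^4$ and $M\ge C\Lambda^{3d_\bX+1}$. If $\tilde P$ minimizes $\int_\bX\cW(\check P^k_x,Q_x)\dd x$ over $Q\in\cQ_{N,\Lambda}$, then
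\[
\E\int_\bX\cW(\tilde P_x,P_x)\dd x\le Ck^{-1/d}(k/N)^{\beta/d}.
\]
\end{theorem}

For $d\ge5$ the bound is $CN^{-1/d}$, which is optimal for any estimator with $N$ atoms. By \eqref{eq:quant}, each label has error at least $ck^{-1/d}$.

\section{Proofs}\label{sec:proofs}
Section~\ref{sec:aux} constructs the transport cells of a Poisson process. Section~\ref{sec:shape} shows that a single such cell, moved by all isometries, detects any departure from Lebesgue measure. The remaining subsections prove the theorems.

\subsection{Auxiliary notations and lemmas}\label{sec:aux}
Set $\gamma=d/2-1>0$. For unit vectors $u,u'$ and $a,b\ge0$, the identity $(a+b)^2-|au+bu'|^2=ab|u-u'|^2$ gives
\begin{equation}\label{eq:ray}
a+b-|au+bu'|\ge\tfrac14(a\wedge b)\,|u-u'|^2 .
\end{equation}

Let $\omega$ be a Poisson process of unit intensity on $\bR^d$. We call its points \emph{sites}. A function $h(\omega,y)$ is \emph{equivariant} if $h(\iota\omega,\iota y)=h(\omega,y)$ for all isometries $\iota$. We write $\E^0$ for the Palm expectation, with a site at the origin. We use Campbell's formula and the mass transport principle freely \cite{LP17}.

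Take weights $w(p)=o(|p|)$, $p\in\omega$, whose differences are equivariant. The \emph{cell} $V_p$ is the set of $y$ at which $p$ minimizes $w(p)+|y-p|$. Cells are star-shaped about their sites, and they overlap in null sets. Thus each fixed $y$ almost surely lies in one cell only, whose site we call $\tau(y)$. Let $e(y)$ be the distance for which the ray from $\tau(y)$ through $y$ stays in that cell after passing $y$. Mass transport gives $\E^0|V_0|=1$.

\begin{lem}\label{lem:cells}
We have $\bP(e(0)\le t)\le Ct$. If $h\ge0$ is equivariant, the expected integral of $h$ along the segment $[\tau(0),0]$ is at least $\E[e(0)h(0)]$.
\end{lem}
\begin{proof}
Let $\varrho$ be the radial function of $V_0$. By polar coordinates and H\"older's inequality,
\[
|\{y\in V_0:e(y)\le t\}|\le t\int\varrho(\theta)^{d-1}\dd\theta\le Ct\,|V_0|^{1-1/d}.
\]
Since $\int_t^\varrho b^{d-1}\dd b\ge t^{d-1}(\varrho-t)$, we also have $\int_{V_0}\int_0^{|y|}h(ty/|y|)\dd t\dd y\ge\int_{V_0}eh\dd\lambda$. Apply $\E^0$ and mass transport to both inequalities.
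\end{proof}

A \emph{potential} is a bounded equivariant function $\phi$ that is $1$-Lipschitz in $y$. Its value is $\val(\phi)=\E\phi(0)-\E^0\phi(0)$, so that $\E\int_A\phi\dd(\lambda-\omega)=|A|\val(\phi)$. Let $\Psi$ be the supremum of all values. Let $\cF$ be the set of $1$-Lipschitz functions with mean zero on $Q=[0,R]^d$, and put
\[
\cN(R):=R^{-d}\,\E\sup_{g\in\cF}\int_Qg\dd(\lambda-\omega).
\]

\begin{lem}\label{lem:bounded}
We have $\Psi<\infty$, and $\cN(R)\le\Psi+CR^{-c}$ for $R\ge1$. For each $r\ge1$ there is a potential $\phi_r$ with
\[
\E\phi_r(0)=0,\qquad|\phi_r|\le Cr,\qquad\val(\phi_r)\ge\Psi-Cr^{-\gamma}.
\]
\end{lem}
\begin{proof}
Let $R=2^jr$, and let $\Pi_b$ average over the cubes of the grid of side $b$. For $g\in\cF$ we have $\Pi_Rg=0$ and $|\Pi_bg-\Pi_{2b}g|\le Cb$. On a cube of side $b$, the mass of $\lambda-\omega$ has standard deviation $b^{d/2}$. Summing over $b=r,2r,\dots$ gives
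\begin{equation}\label{eq:coarse}
\E\sup_{g\in\cF}\Big|\int_Q\Pi_rg\dd(\lambda-\omega)\Big|\le CR^dr^{-\gamma}.
\end{equation}
Since $|g-\Pi_rg|\le Cr$, the choice $r\in[1,2)$ shows that $\cN\le C$.

We first find a near-optimizer that stays close to a deterministic function. Rounding values on the grid of side $r$ divides $\cF$ into at most $\exp(C(R/r)^d)$ classes $\cF_i$ of uniform diameter at most $Cr$. Put
\[
Z_i=\sup_{g\in\cF_i}\int_Q(g-\Pi_rg)\dd(\lambda-\omega).
\]
Adding a site changes $Z_i$ by at most $Cr$. Hence, given $\omega(Q)=n$, the variable $Z_i$ is sub-Gaussian with variance proxy $Cr^2n$ by McDiarmid's inequality. Its conditional mean is $Cr$-Lipschitz in $n$. It follows that
\[
\E\max_i(Z_i-\E Z_i)\le CrR^{d/2}(R/r)^{d/2}=CR^dr^{-\gamma}.
\]
Take the class with the largest $\E Z_i$, and a near-maximizer $g^\omega$ in it. Let $\varphi=(g^\omega-\E g^\omega)\1_Q$. A deterministic function has mean zero against $\lambda-\omega$, so \eqref{eq:coarse} gives
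\[
|\varphi|\le Cr,\qquad \E\int\varphi\dd(\lambda-\omega)\ge R^d\big(\cN(R)-Cr^{-\gamma}\big).
\]

Now set $\bar\phi(\omega,y)=R^{-d}\int\varphi(\iota^{-1}\omega,\iota^{-1}y)\dd\iota$. This function is equivariant, centered and bounded by $Cr$. Its value is at least $\cN(R)-Cr^{-\gamma}$. Its increment along a segment of length $t$ has three parts. The variation of $g^\omega$ inside the moving cube contributes at most $t$. The variation of $\E g^\omega$ contributes a multiple of the average over $O$ of $O\int_Q\nabla\E g^\omega$, which is zero. The jumps at the boundary of the cube contribute at most $Ctr/R$. After division by $1+Cr/R$, we obtain a potential of value at least
\begin{equation}\label{eq:value}
\cN(R)-C(r^{-\gamma}+r/R).
\end{equation}
Taking $r\sim\sqrt R$ proves the bound on $\cN(R)$. Conversely, restricting a potential $\phi$ to $Q$ and subtracting its average gives $\cN(R)\ge\val(\phi)-\|\phi\|_\infty R^{-d/2}$. Thus $\Psi\le\liminf\cN\le C$. Taking $R$ large in \eqref{eq:value} produces $\phi_r$.
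\end{proof}

From now on the index of $\phi_r$ is a power of two.

\begin{lem}\label{lem:limit}
Almost surely, $\phi_r-\phi_r(0)$ converges locally uniformly to a $1$-Lipschitz function $f$ with $f(y)=o(|y|)$. With $c_1=\gamma/(4d)$,
\begin{equation}\label{eq:approx}
\E\osc_{B(0,\ell)}(f-\phi_r)\le C\ell r^{-c_1}.
\end{equation}
For the weights $w=f$, all cells have volume one, $f(y)=\min_p\{f(p)+|y-p|\}$, and
\begin{equation}\label{eq:tail}
\E|\tau(0)|\le\Psi,\qquad\E\big[|\tau(0)|\,\1_{|\tau(0)|>\ell}\big]\le C\ell^{-\gamma}.
\end{equation}
\end{lem}
\begin{proof}
Let $\phi=\frac12(\phi_r+\phi_{2r})$ and $H(y)=\min_p\{\phi(p)+|y-p|\}$. Then $H\ge\phi$, with equality at the sites, and $H\wedge n$ is a potential. Letting $n\to\infty$ gives $\E(H-\phi)(0)\le\Psi-\val(\phi)\le Cr^{-\gamma}$.

Put $h=|\nabla\phi_r-\nabla\phi_{2r}|^2\le4$. The parallelogram law gives $1-|\nabla\phi|\ge h/8$. Along $[\tau(0),0]$ the function $H$ grows at unit speed, so $(H-\phi)(0)$ is at least the integral of $h/8$ over this segment. By Lemma~\ref{lem:cells}, $\E h(0)\le Cr^{-\gamma}/t+Ct$ for all $t>0$. Thus $\E h(0)\le Cr^{-\gamma/2}$. Morrey's inequality with exponent $2d$ now gives
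\[
\E\osc_{B(0,\ell)}(\phi_r-\phi_{2r})\le C\ell r^{-c_1}.
\]
Summing over $r$ proves the convergence and \eqref{eq:approx}. With $\ell=4^j$ and $r=2^j$, the numbers $\E\osc_{B(0,\ell)}f/\ell$ are summable. Hence $f(y)=o(|y|)$.

For $0\le t<1$ and a bounded equivariant $v$, define
\[
m_{t,v}(y)=\min_p\big\{|y-p|+(1-t)(f(p)-f(y))+v(p)\big\}\ \ge\ -\|v\|_\infty .
\]
We claim that
\begin{equation}\label{eq:variation}
\E\,m_{t,v}(0)\le t\Psi+\E^0v(0).
\end{equation}
Let $m^r$ be the same minimum with $\phi_r$ in place of $f$. The function $m^r+(1-t)\phi_r$ is $1$-Lipschitz, and it is at most $(1-t)\phi_r+v$ at the sites. Its truncations from above have value at most $\Psi$. Therefore $\E m^r(0)\le\Psi-(1-t)\val(\phi_r)+\E^0v(0)$. If $t>0$, only finitely many sites matter in the minimum, uniformly in $r$, so $m^r\to m_{t,v}$. Fatou's lemma proves \eqref{eq:variation} for $t>0$. Sublinearity of $f$ and a second use of Fatou's lemma give the case $t=0$.

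Since $m_{0,0}\ge0$, \eqref{eq:variation} forces $m_{0,0}=0$, which is the formula for $f$. Almost surely, for small $t>0$, we have $m_{t,0}(0)=t|\tau(0)|$ and $m_{0,tv}(0)=tv(\tau(0))$. Divide \eqref{eq:variation} by $t$ and let $t\to0$. The first identity gives $\E|\tau(0)|\le\Psi$. The second gives $\E^0[v(0)(|V_0|-1)]\le0$, and the choice $v(p)=\operatorname{sign}(|V_p|-1)$ shows that $|V_0|=1$. Consequently
\[
\E\big[|\tau(0)|-\phi_r(0)+\phi_r(\tau(0))\big]=\E|\tau(0)|-\val(\phi_r)\le Cr^{-\gamma}.
\]
The integrand is nonnegative, and it is at least $|\tau(0)|/2$ when $|\tau(0)|\ge4\|\phi_r\|_\infty$. This proves \eqref{eq:tail}.
\end{proof}

In what follows, cells always refer to the weights $f$. Define
\[
s(y,p):=|y-p|-f(y)+f(p)\ge0,\qquad \sigma_p(y):=s(y,p)-\min_{p'\ne p}s(y,p').
\]
We call $s$ the \emph{slack}. It vanishes exactly when $y\in V_p$. The function $\sigma_p$ is $2$-Lipschitz, it tends to infinity with $|y|$, and $V_p=\{\sigma_p\le0\}$.

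\subsection{Lemmas on a single cell}\label{sec:shape}
Fix a realization under the Palm measure, outside a null set, and write $\sigma=\sigma_0$ and $V=V_0$. In this subsection $K$ is a finite constant that depends on this realization and may change from line to line.

On a ball containing $\{\sigma\le1\}$ in its interior, $\sigma$ is a maximum of finitely many functions
\[
y\mapsto|y|-|y-p_j|-w_j,\qquad w_j=f(p_j)-f(0).
\]
No two $p_j$ are parallel. Also $|w_j|<|p_j|$, because otherwise one of two cells would lie in a ray. In particular $\sigma(0)<0$. The zero set $\Sigma_j$ of the $j$-th function is a hyperplane or one sheet of a hyperboloid of revolution, with axis $\bR p_j$. Its normal at $y$ is the nonzero vector
\begin{equation}\label{eq:normal}
\frac y{|y|}-\frac{y-p_j}{|y-p_j|}.
\end{equation}
For finite measures $m,m'$, let $\langle m,m'\rangle_\kappa$ be the average of $\widehat m\,\overline{\widehat{m'}}$ over the sphere $|\xi|=\kappa$. Let $\|\cdot\|_\kappa$ be the associated seminorm.

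\begin{lem}\label{lem:fourier}
For all $\kappa\ge0$ the following hold.
\begin{enumerate}
\item[(i)] If $m$ has a fixed smooth, compactly supported density on $\Sigma_j$, then $\|m\|_\kappa^2\le K(1+\kappa)^{1-d}$.
\item[(ii)] $\|\1_V\|_\kappa^2\ge K^{-1}(1+\kappa)^{-d-1}$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Step 1: a small patch.} Let $J(t)$ be the average of $e^{it\theta_1}$ over the unit sphere. Then
\[
\langle m,m'\rangle_\kappa=\iint J(\kappa|y-y'|)\,m(\mathrm dy)\,m'(\mathrm dy').
\]
Let $a,a'$ be smooth densities with respect to the area measure $A$, supported in a small patch of $\Sigma_j$. We claim that
\begin{equation}\label{eq:patch}
\kappa^{d-1}\langle aA,a'A\rangle_\kappa\longrightarrow c_d\int aa'\dd A\quad\text{as }\kappa\to\infty,\qquad c_d>0.
\end{equation}
Apply the Morse lemma, with parameter $y$, to $y'\mapsto|y'-y|^2$. It gives coordinates $v\in\bR^{d-1}$ on the patch in which $|y'-y|=|v|$. The integral in $y'$ becomes $\int b_y(v)J(\kappa|v|)\dd v$, with $b_y$ smooth and compactly supported and $b_y(0)=a'(y)$. This equals the spherical average of $\widehat b_y(\kappa\theta')$, where $\theta'$ consists of the first $d-1$ coordinates of $\theta$. The density of $\theta'$ is continuous and positive at $0$, and $\widehat b_y$ decays rapidly, uniformly in $y$. Fourier inversion gives \eqref{eq:patch}. A partition of unity then gives (i).

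\emph{Step 2: a generic normal line.} Let $Z$ be the set of points of $\partial V$ that lie on two of the $\Sigma_j$. It is semialgebraic of dimension at most $d-2$, and $\partial V$ is smooth away from it. Suppose that $\Sigma_1$ carries an open part of $\partial V\setminus Z$. We claim that, for almost every $y_0$ in this part, the normal line at $y_0$ misses $Z$ and is not normal to $\partial V$ at any other point.

A point off the axis of $\Sigma_1$ lies on finitely many normal lines of $\Sigma_1$. For a point on the axis, the feet of the normal lines form a set of dimension at most $d-2$. The axis meets $\partial V$ in only two points. So the $y_0$ whose normal line meets $Z$ form a set of dimension at most $d-2$.

Next, by \eqref{eq:normal} the normal line at $y_0$ lies in $\operatorname{span}(y_0,p_1)$. If it is also normal to $\Sigma_j$ with $j\ne1$, then \eqref{eq:normal} puts $p_j$ in this span. Hence $y_0\in\operatorname{span}(p_1,p_j)$. Such $y_0$ lie on a curve, which has area zero because $d\ge3$. Finally, no line is normal to $\Sigma_1$ at two points, since $\Sigma_1$ is a hyperplane or a strictly convex graph. This proves the claim.

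\emph{Step 3: large $\kappa$.} Fix such a $y_0$. Let $n$ be the outer unit normal, and let $m=(n\cdot n(y_0))A$ on $\partial V$. This measure is minus the derivative of $\1_V$ in the direction $n(y_0)$, so $\|m\|_\kappa\le\kappa\|\1_V\|_\kappa$. Let $\chi$ be a cutoff to a small patch, equal to one near $y_0$. Let $a\ge0$ be a nonzero bump on a much smaller patch around $y_0$.

We show that $\langle aA,(1-\chi)m\rangle_\kappa$ decays faster than any power of $\kappa$. For $t\ge1$ we have $J(t)=\sum_\pm e^{\pm it}b_\pm(t)$ with $b_\pm^{(l)}(t)=O(t^{-l})$ \cite[Chapter VIII]{Ste93}. If $y'$ is near the normal line, Step 2 shows that $m$ is smooth there and that the phase $|y-y'|$ has nonzero tangential gradient in $y'$. For all other $y'$, the phase has nonzero tangential gradient in $y$ on the support of $a$. A partition of unity in $y'$ and integration by parts in the corresponding variable prove the decay.

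By \eqref{eq:patch}, $\langle aA,m\rangle_\kappa\ge\kappa^{1-d}/K$ for large $\kappa$. The Cauchy--Schwarz inequality and (i) give $\|m\|_\kappa^2\ge\kappa^{1-d}/K$. This is (ii) for large $\kappa$.

\emph{Step 4: bounded $\kappa$.} By continuity, it remains to show that $\|\1_V\|_\kappa\neq0$ for each $\kappa>0$. We use Williams' theorem \cite{Wil81}: if a bounded Lipschitz domain has boundary homeomorphic to a sphere, and some nonzero continuous function has integral zero over all its congruent copies, then its boundary is real analytic.

The radial function of $V$ satisfies
\[
\frac1{\varrho(\theta)}=\max_j\frac{2(\theta\cdot p_j-w_j)}{|p_j|^2-w_j^2}.
\]
It is positive and Lipschitz, so the interior of $V$ is such a domain. Suppose that $\|\1_V\|_\kappa=0$. Then $\cos(\kappa y_1)$ integrates to zero over every copy of $V$, so $\partial V$ is analytic. It shares an open set with $\Sigma_1$, and by analytic continuation it coincides with $\Sigma_1$. This is impossible, because $\Sigma_1$ is unbounded.
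\end{proof}

For a locally finite measure $\nu\ge0$, define
\[
\cE(\sigma,\nu):=\sup_{0\le v\le1}\ v\cdot\max\big\{\nu(\sigma<-v)-1,\ 1-\nu(\sigma\le v)\big\}\ \ge0 .
\]
This is a lower bound for the slack needed to give the site mass exactly one. Note that $\cE(\sigma,\lambda)=0$.

\begin{lem}\label{lem:shape}
Let $\psi=\nu-\lambda$ be supported in a cube $Q$ of side at least one, and let $\bar\cE=\int\cE(\sigma\circ\iota^{-1},\nu)\dd\iota$. Then, with $K$ independent of $\nu$ and $Q$,
\[
\|\psi\|_{\rm BL}\le K\big(|Q|^{\frac d{d+1}}\,\bar\cE^{\frac1{d+1}}+\bar\cE\big).
\]
\end{lem}
\begin{proof}
\emph{Step 1: removing heavy cubes.} Since $\sigma(0)<0$, we can tile $\bR^d$ by small cubes $q$ such that $q\subset\iota\{\sigma<-1/K\}$ whenever $\iota(0)\in q$. Call $q$ heavy if $\nu(q)>2$. For such $q$ and $\iota$, the integrand of $\bar\cE$ is at least $\nu(q)/K$. So both the number and the total mass of heavy cubes are at most $K\bar\cE$.

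Delete the mass of $\nu$ in these cubes. This changes $\|\psi\|_{\rm BL}$ by at most $K\bar\cE$. The new integrand is at most $K$, and it differs from the old one only if $\iota(0)$ is within distance $K$ of a heavy cube. Hence $\bar\cE$ grows by at most a factor $K$. After enlarging $Q$ by a bounded factor, we may assume that every unit cube has $\nu$-mass at most $K$.

\emph{Step 2: two Fourier estimates.} Put
\[
D(\iota)=\psi(\iota V),\qquad T_v(\iota)=\nu\big(\iota\{|\sigma|\le v\}\big),\qquad I=\int\frac{|\widehat\psi(\xi)|^2}{(1+|\xi|)^{d+1}}\dd\xi .
\]
The function $D$ is bounded and has compact support. Since $|V|=1$, the integrand of $\bar\cE$ is at least $v(|D|-T_v)$ for each $v\in[0,1]$. Plancherel's theorem and Lemma~\ref{lem:fourier}(ii) give
\begin{equation}\label{eq:plancherel}
I\le K\int D^2\dd\iota .
\end{equation}

For $v\le1$, the set $\{|\sigma|\le v\}$ lies within distance $Kv$ of a fixed compact part of $\bigcup_j\Sigma_j$. Let $m$ be the sum of the area measures of the $\Sigma_j$, cut off smoothly outside a neighborhood of that part. Let $G_a$ be the centered Gaussian density of width $a$, and let $a$ range over $1,\frac12,\frac14,\dots$. Then $\chi_a=Ka\,m*G_a$ is at least one on $\{|\sigma|\le a\}$, and $\int\chi_a\le Ka$. Set $U_a(\iota)=\int\chi_a\circ\iota^{-1}\dd\psi$. We can fix $K_1$ so that
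\begin{equation}\label{eq:shell}
T_a\le K_1a+|U_a|,\qquad |D|\le K_1 .
\end{equation}
Since $\sum_aa^2|\widehat G_a(\xi)|^2\le C(1+|\xi|)^{-2}$, Lemma~\ref{lem:fourier}(i) gives
\begin{equation}\label{eq:square}
\sum_a\int U_a^2\dd\iota\le KI .
\end{equation}

\emph{Step 3: the surplus cannot always sit on the wall.} The sets
\[
A_a=\{\iota:(K_1+1)a<|D(\iota)|\le2(K_1+1)a\}
\]
partition $\{D\ne0\}$. The finite number $J=\sum_aa^2\int_{A_a}\mathrm d\iota$ satisfies $\int D^2\dd\iota\le KJ$. Let $0<t\le\frac12$, and choose $v=ta$ on $A_a$. Then
\begin{equation}\label{eq:choice}
\bar\cE\ge tJ-t\sum_aa\int_{A_a}T_{ta}\dd\iota .
\end{equation}
To bound the last sum, we average over translates $\iota+h$, with $h$ uniform in $B(0,a/4)$. Since $\sigma$ is $2$-Lipschitz,
\[
|D(\iota+h)-D(\iota)|\le T_a(\iota),\qquad \E_h\,T_{ta}(\iota+h)\le Kt\,T_a(\iota).
\]
For the second inequality, note that only points of $\iota\{|\sigma|\le a\}$ can lie in $(\iota+h)\{|\sigma|\le ta\}$. Each does so with probability at most $Kt$, since the $\Sigma_j$ are smooth.

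If $\iota+h\in A_a$ for some $h$, the first inequality and \eqref{eq:shell} give $a\le|D(\iota)|+|U_a(\iota)|$. By translation invariance of $\mathrm d\iota$,
\[
a\int_{A_a}T_{ta}\dd\iota\le Kt\int\1_{a\le|D|+|U_a|}\,\big(a^2+a|U_a|\big)\dd\iota .
\]
Where $a\le2|U_a|$, the integrand is at most $6U_a^2$. Elsewhere it is at most $2a^2\1_{a\le2|D|}$. Summing over $a$, and using \eqref{eq:square} and \eqref{eq:plancherel}, we get
\[
\sum_aa\int_{A_a}T_{ta}\dd\iota\le Kt\Big(I+\int D^2\dd\iota\Big)\le KtJ .
\]
For a small fixed $t$, \eqref{eq:choice} now gives $J\le K\bar\cE$. Therefore $I\le K\bar\cE$.

\emph{Step 4: interpolation.} Let $g$ be $1$-Lipschitz with $|g|\le1$, and cut it off outside the unit neighborhood of $Q$. The total variation of $\psi$ is at most $K|Q|$. For $0<b\le1$,
\[
\int g\dd\psi\le Kb|Q|+C\|g*G_b\|_{H^{(d+1)/2}}\sqrt I\le K\big(b|Q|+b^{-\frac{d-1}2}\sqrt{|Q|I}\big).
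\]
If $I\le|Q|$, take $b=(I/|Q|)^{1/(d+1)}$. Otherwise use the total variation bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:growth}}
Put $\Delta=k^{1/d}(\cL_k(\nu)-\cL_k(\mu))$. The triangle inequality gives $k^{1/d}\cW(\nu,\mu)\le\Delta+C$. So we may assume that $\Delta\le\frac14$ and that $k$ is large.

Multiply lengths by $k^{1/d}$ and masses by $k$, keeping the names $\mu,\nu,\rho$. The sample becomes a sum $\hat\mu$ of $k$ unit masses. The transport cost becomes $W=k^{1+1/d}\cW$. Thus
\[
\E W(\nu,\hat\mu)-\E W(\mu,\hat\mu)=k\Delta,\qquad W(\nu,\mu)\le Ck .
\]
Let $\pi(\mathrm dy,\mathrm dp)$ be an optimal plan from $\nu$ to $\hat\mu$.

Divide the cube dyadically into blocks $Q$ of side $R\sim k^{\alpha/(4d)}$, and let $\rho_Q$ be the average of $\rho$ on $Q$. Poissonize the sample size, and then thin and superpose. This couples $\hat\mu$ with Poisson processes $\omega_Q$ on $\bR^d$, of intensity $\rho_Q$, in such a way that
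\begin{equation}\label{eq:couple}
\sum_Q\int_Q|\rho-\rho_Q|\dd\lambda+\sum_Q\E\,|\hat\mu-\omega_Q|(Q)\le CkR^{-3}.
\end{equation}
Inside a block $Q$, the symbols $\phi_r,f,s,\sigma_p,\tau,e$ refer to $\omega_Q$, with lengths rescaled by $\rho_Q^{-1/d}$. This rescaling affects only constants.

The \emph{layer} is the set of points within distance $\sqrt R$ of the boundary of a block. Test $\nu-\mu$ against an $R^{-1/2}$-Lipschitz function that equals one on the layer and vanishes at distance $\sqrt R$ from it. This gives
\begin{equation}\label{eq:layer}
(\nu+\mu)(\text{layer})\le CkR^{-1/2}.
\end{equation}
Finitely many error terms $R^{-c}$ occur below, with exponents depending only on $d$. We choose $c_0$ so that each is at most $Ck^{-c_0}$.

\begin{lem}\label{lem:transfer}
For a suitable $C_0$ we have $S\ge k^{-c_0}$, and
\begin{equation}\label{eq:long}
\E\int|y-p|\,\1_{|y-p|>\ell}\dd\pi\le Ck(S+\ell^{-\gamma}),\qquad\ell\ge1.
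\end{equation}
Moreover, there are random measures $\pi_Q$ on $Q\times(\omega_Q\cap Q)$, with $\sum_Q\pi_Q\le\pi$, such that
\begin{equation}\label{eq:slack}
\E\int(1+|y-p|)\dd\Big(\pi-\sum_Q\pi_Q\Big)+\sum_Q\E\int s\dd\pi_Q\le CkS .
\end{equation}
\end{lem}
\begin{proof}
Let $\Gamma=\Psi\sum_Q\rho_Q^{1-1/d}|Q|$. In the dual formula for $W(\mu,\hat\mu)$, split the test function $g$ into $\Pi_Rg$ and $g-\Pi_Rg$. As in \eqref{eq:coarse}, the first part contributes at most $CkR^{-\gamma}$ in expectation. The second is bounded by $CR$ and has mean zero on each block. By \eqref{eq:couple} and Lemma~\ref{lem:bounded},
\[
\E W(\mu,\hat\mu)\le\Gamma+CkR^{-c}.
\]
For $r\le R^{1/4}$, define $\Phi_r$ on each block by truncating $\phi_r$ at $\pm\dist(\cdot,\partial Q)$. It is globally $1$-Lipschitz and bounded by $Cr$. It equals $\phi_r$ at distance $Cr$ or more from the boundaries. Recall that $\nu$ is deterministic and that $\E\phi_r(y)=0$ for every $y$. Hence \eqref{eq:couple}, \eqref{eq:layer} and Lemma~\ref{lem:bounded} give
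\[
\E\int\Phi_r\dd(\nu-\hat\mu)\ge\Gamma-Ck(r^{-\gamma}+rR^{-1/2}).
\]
Subtracting, we obtain
\begin{equation}\label{eq:Phi}
\E\int\big(|y-p|-\Phi_r(y)+\Phi_r(p)\big)\dd\pi\le k\big(\Delta+Cr^{-\gamma}+CR^{-c}\big).
\end{equation}
The integrand is nonnegative. With $r\sim R^{1/4}$ this shows that $\Delta\ge-Ck^{-c_0}$, which fixes $C_0$. The integrand is at least $|y-p|/2$ when $|y-p|\ge4\|\Phi_r\|_\infty$. Taking $r$ of order $c\ell\wedge R^{1/4}$ proves \eqref{eq:long}, which is trivial for bounded $\ell$.

Now fix $r\sim R^{1/4}$ and $\ell_0=r^{c_1/2}$. Let $\pi_Q$ be the restriction of $\pi$ to the pairs such that $y\in Q$ is outside the layer, $p\in\omega_Q$, and $|y-p|\le\ell_0$. The bound on the first term of \eqref{eq:slack} follows from \eqref{eq:couple}, \eqref{eq:layer} and \eqref{eq:long}. On the retained pairs, $s$ differs from the integrand of \eqref{eq:Phi} by at most $\osc_{B(y,\ell_0)}(f-\phi_r)$. By \eqref{eq:approx}, this has expectation at most $Cr^{-c_1/2}$ for each $y$. Integrating against $\nu$ bounds the second term.
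\end{proof}

Let $\nu^0_Q$ be $\nu|_Q$ minus the first marginal of $\pi_Q$. Let $\omega^0_Q$ be $\omega_Q|_Q$ minus the second marginal. Both measures are nonnegative. Since $\sum_Q\E\omega_Q(Q)=k$, \eqref{eq:slack} gives
\begin{equation}\label{eq:defect}
\sum_Q\E\big[\nu^0_Q(Q)+\omega^0_Q(Q)\big]\le CkS .
\end{equation}
As $k$ is large, we also have $S\le\frac12$.

\begin{proof}[Proof of the bound on $\cW_k$]
Let $\psi_Q=(\nu-\rho_Q\lambda)|_Q$ and $\nu_Q=\rho_Q\lambda+\psi_Q$. We argue in one block, in the units in which $\rho_Q=1$.

Call a site $p$ \emph{good} if $\{\sigma_p\le1\}\subset B(p,K_0)$ and Lemma~\ref{lem:shape} holds for its cell with constant $K_0$. This property is invariant under isometries. Choose $K_0=K_0(d)$ so that it has Palm probability at least $\frac12$.

Take a good site $p$ with $B(p,K_0)\subset Q$, and let $0\le v\le1$. Of the mass in $\{\sigma_p<-v\}$, at most one unit is sent to $p$. The rest belongs to $\nu_Q^0$, or is sent to other sites with slack greater than $v$. Likewise, any mass that $p$ receives from outside $\{\sigma_p\le v\}$ has slack greater than $v$. Hence
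\[
\cE(\sigma_p,\nu_Q)\le\nu^0_Q(\sigma_p<0)+\omega^0_Q(\{p\})+\int\big(\1_{\sigma_p(y)<0}+\1_{p'=p}\big)\,s(y,p')\,\pi_Q(\mathrm dy,\mathrm dp').
\]
The sets $\{\sigma_p<0\}$ are disjoint, so these bounds can be summed over $p$. If $B(p,K_0)$ meets $\partial Q$, we use $\cE(\sigma_p,\nu_Q)\le1+\nu_Q(B(p,K_0))$. If it misses $Q$, then $\cE(\sigma_p,\nu_Q)=0$. By \eqref{eq:layer}, \eqref{eq:slack} and \eqref{eq:defect}, the numbers
\[
\cE_Q:=\E\sum_{p\text{ good}}\cE(\sigma_p,\nu_Q)\qquad\text{satisfy}\qquad\sum_Q\cE_Q\le CkS .
\]
By Campbell's formula and isotropy, $\cE_Q=\E^0[\1_{\rm good}\,\bar\cE]$, where $\bar\cE$ is the quantity in Lemma~\ref{lem:shape} for $\nu_Q$. So some good realization has $\bar\cE\le2\cE_Q$. Apply Lemma~\ref{lem:shape} to it, and sum over the blocks with H\"older's inequality:
\begin{equation}\label{eq:local}
\sum_Q\|\psi_Q\|_{\rm BL}\le CkS^{\frac1{d+1}} .
\end{equation}
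By \eqref{eq:couple}, the same bound holds for $\|\nu-\mu\|_{\rm BL}$. In the original units this is the first inequality of the theorem.
\end{proof}

\begin{proof}[Proof of the bound on $\cW$]
Take a $1$-Lipschitz $g$ on $\bR^d$ with $W(\nu,\mu)=\int g\dd(\nu-\mu)$. Since $\E\hat\mu=\mu$, this number equals $\E\int(g(y)-g(p))\dd\pi$. By \eqref{eq:slack},
\begin{equation}\label{eq:two}
W(\nu,\mu)\le CkS+\sum_Q\E\int\big(g(y)-g(\tau(y))\big)\dd\pi_Q+\sum_Q\E\int|p-\tau(y)|\dd\pi_Q .
\end{equation}
Let $\ell\ge1$ be a parameter.

\emph{The first sum.} Within a block, the law of $\tau(y)-y$ is symmetric and does not depend on $y$. So $\bar g(y)=\E[g(y)-g(\tau(y))]$ is bounded by $C$ and is $2$-Lipschitz. For every vector $z$,
\[
\Big|\int_Q\big(2g(y)-g(y+z)-g(y-z)\big)\dd y\Big|\le|z|\,|Q\,\triangle\,(Q-z)| .
\]
With \eqref{eq:tail}, this gives $|\int_Q\bar g\dd\lambda|\le CR^{-c}|Q|$. The first marginal of $\pi_Q$ is $\rho_Q\lambda|_Q+\psi_Q-\nu^0_Q$. By \eqref{eq:local}, \eqref{eq:defect} and \eqref{eq:tail}, the first sum is at most
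\[
Ck\big(S^{\frac1{d+1}}+\ell S+\ell^{-\gamma}\big).
\]

\emph{The second sum.} Call a site $p$ \emph{thin} if less than half of its cell lies in $B(p,\ell)$. By \eqref{eq:tail}, this has Palm probability at most $C\ell^{-1-\gamma}$. As all cells have the same volume, $\tau(y)$ is thin with the same probability. Consider the pairs in which $p$ or $\tau(y)$ is thin, or is farther than $\ell$ from $y$. By \eqref{eq:long} and \eqref{eq:tail}, they contribute at most $Ck(S+\ell^{-\gamma})$.

Let $p_1,p_2$ be distinct sites that are not thin, with $\delta=|p_1-p_2|\le2\ell$. We claim that
\begin{equation}\label{eq:fat}
\varepsilon:=\delta-|f(p_1)-f(p_2)|\ge c\,\delta\,\ell^{-\frac{2d}{d-1}} .
\end{equation}
Say $f(p_1)\ge f(p_2)$, and let $\theta_0=(p_1-p_2)/\delta$. Let $z=p_1+b\theta\in V_{p_1}$, with $|\theta|=1$ and $b\le\ell$. Then $f(p_1)+b\le f(p_2)+|z-p_2|$, so \eqref{eq:ray} gives
\[
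\varepsilon\ge\delta+b-|z-p_2|\ge\frac{b\delta}{8\ell}\,|\theta-\theta_0|^2 .
\]
In polar coordinates, this implies $c\le|V_{p_1}\cap B(p_1,\ell)|\le C\ell^d(\varepsilon/\delta)^{(d-1)/2}$, which is \eqref{eq:fat}.

For a remaining pair with $p\ne\tau(y)$, write $y-p=au$ and $y-\tau(y)=a'u'$, with unit vectors $u,u'$. Put $\vartheta=|u-u'|$ and $\delta=|p-\tau(y)|$. Then
\[
f(p)-f(\tau(y))=s+a'-a,\qquad\delta^2=(a-a')^2+aa'\vartheta^2 .
\]
So the left side of \eqref{eq:fat} is at most $s+\ell^2\vartheta^2/\delta$. It follows that
\begin{equation}\label{eq:delta}
\delta\le C\big(\ell^{\frac{2d}{d-1}}\,s+\ell^{\frac{2d-1}{d-1}}\,\vartheta\big).
\end{equation}
To bound $\vartheta$, use $f(y)+e(y)=f(y+e(y)u')\le f(p)+|au+e(y)u'|$. By \eqref{eq:ray}, this gives $s\ge\frac14e'(y)\vartheta^2$, where $e'=e\wedge\dist(\cdot,\omega_Q)$. Lemma~\ref{lem:cells} shows that $\bP(e'(y)\le t)\le Ct$ for every $y$. Hence $\E[\1_{e'(y)>S}/e'(y)]\le C\log(1/S)$. Use $\vartheta\le2$ where $e'\le S$, and the Cauchy--Schwarz inequality elsewhere. With \eqref{eq:slack} we obtain
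\[
\sum_Q\E\int\vartheta\dd\pi_Q\le Ck\sqrt{S\log(1/S)} .
\]

Combining these bounds with \eqref{eq:two} and \eqref{eq:delta},
\[
\frac{W(\nu,\mu)}k\le C\Big(S^{\frac1{d+1}}+\ell^{-\gamma}+\ell^{\frac{2d}{d-1}}S+\ell^{\frac{2d-1}{d-1}}\sqrt{S\log(1/S)}\Big).
\]
Take $\ell=S^{-\frac{d-1}{d(d+1)}}$. The right side is then at most
\[
C\Big(S^{\frac1{d+1}}+S^{\frac{\beta_d}{d+1}}\sqrt{\log(1/S)}\Big),\qquad\beta_d=\frac{(d-1)(d-2)}{2d}.
\]
We have $\beta_3=\frac13$, $\beta_4=\frac34$, and $\beta_d\ge\frac65$ for $d\ge5$. This completes the proof of Theorem~\ref{thm:growth}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:atoms}}
\begin{proof}
We first divide $\bY$ into boxes $A_1,\dots,A_N$ of mass $1/N$. Repeatedly cut a box of mass $n/N$, with $n\ge2$, across its longest side into masses $\lfloor n/2\rfloor/N$ and $\lceil n/2\rceil/N$. Each part keeps at least a fraction $1/(3\bar\rho^2)$ of that side. So the aspect ratios stay bounded, and $\operatorname{diam}A_j\le CN^{-1/d}$. Draw $Z_j$ from $\mu(\cdot\,|A_j)$, independently, and let $\nu=\frac1N\sum_j\delta_{Z_j}$.

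Write $\zeta=\sum_{i\le k}m_i\delta_{p_i}$. By continuity, we may assume that no sum of the $m_i$ over a nonempty proper subset is a multiple of $1/N$. Then every plan between $\nu$ and $\zeta$ has a connected support graph. In particular, the extreme plans are supported on spanning trees. With $H_w(y)=\min_i\{w_i+|y-p_i|\}$, duality gives
\[
\cW(\zeta,\nu)=\max_w\Big\{\int H_w\dd\nu-\sum_im_iw_i\Big\}.
\]
Normalize by $w_1=0$. By complementary slackness, $w_i-w_{i'}$ is the alternating sum of the edge lengths on the path from $i$ to $i'$ in any optimal tree. The maximizer $w=w(Z)$ is therefore unique and bounded, and hence continuous in $Z$.

Order the trees. Let $\chi_j(Z)$ be the indicator that atom $j$ is not a leaf of the first optimal tree. A spanning tree has $N+k-1$ edges, so
\begin{equation}\label{eq:split}
\sum_j\chi_j\le k-1 .
\end{equation}
Move $Z_j$ along a segment at unit speed. Then $w$ is a continuous selection from finitely many Lipschitz functions, one for each tree. So it is Lipschitz, and almost everywhere its derivative is that of the selected function. A path between two sites of $\zeta$ visits $j$ at most once, and it avoids $j$ if $j$ is a leaf. Hence each $w_i-w_{i'}$ changes at rate at most $2\chi_j$.

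Let $Z_j'$ be an independent copy of $Z_j$, and let $w^j$ be the maximizer after replacing $Z_j$ by $Z_j'$. For each $t\in[0,1]$, the density of $(1-t)Z_j+tZ_j'$ is at most $2^d\bar\rho^2$ times that of $Z_j$. Therefore
\[
\E\osc(H_w-H_{w^j})\le\E\osc(w-w^j)\le CN^{-1/d}\,\E\chi_j .
\]
Use $w$ in the dual problem for $\cW(\zeta,\mu)$, and then exchange $Z_j$ with $Z_j'$:
\begin{align*}
\E\,\cW(\zeta,\nu)-\cW(\zeta,\mu)&\le\frac1N\sum_j\E\big[H_w(Z_j)-H_w(Z_j')\big]\\
&=\frac1{2N}\sum_j\E\big[(H_w-H_{w^j})(Z_j)-(H_w-H_{w^j})(Z_j')\big]\\
&\le CN^{-1-1/d}\sum_j\E\chi_j .
\end{align*}
We conclude by \eqref{eq:split}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Take $c_*=c_0/2$ and $h=(k/N_*)^{1/d}\le1$. Since $d\ge3$, we have $k^{-c_0}\le k^{-c_0/3}h^{d+1}$. Apply Theorem~\ref{thm:atoms} to $\zeta=\hat\mu_k$ and average over the sample. This gives
\begin{equation}\label{eq:min}
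\min_{\cP_N}\cL_k\le\cL_k(\mu)+CkN^{-1-1/d},
\end{equation}
which also holds trivially for $N=\infty$. So a minimizer has $S\le Ch^{d+1}$, and Theorem~\ref{thm:growth} gives both upper bounds. The matching lower bound is \eqref{eq:quant}.

For \eqref{eq:gap}, positivity of $S$ shows that
\[
0\le k^{1/d}\big(\cL_k(\mu)-\min_{\cP_\infty}\cL_k\big)\le C_0k^{-c_0}.
\]
Theorem~\ref{thm:growth} and \eqref{eq:quant} show that $S\ge ch^{d+1}$ on $\cP_N$. For large $k$ the term $k^{-c_0}$ is negligible compared with $h^{d+1}$. Together with \eqref{eq:min}, this proves \eqref{eq:gap}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cond}}
\begin{proof}
Let $\cL^x$ be the loss \eqref{eq:loss} with $\mu=P_x$. Coupling the samples shows that $\cL^x(\nu)$ is $L$-Lipschitz in $x$. Put $\varepsilon=N^{-2}\le kN^{-1-1/d}$.

We first build a competitor. Divide $\bX$ into cubes $A$ of side $\varepsilon$. On each, take the atoms given by \eqref{eq:min} at the center, and multiply them by $1\wedge(\Lambda\dist(x,\partial A)/\sqrt d)$. The resulting kernel $Q^*$ belongs to $\cQ_{N,\Lambda}$. The factor differs from one on a set of volume at most $C/(\Lambda\varepsilon)\le C\varepsilon$. Hence
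\begin{equation}\label{eq:competitor}
\int_\bX\big(\cL^x(Q^*_x)-\cL^x(P_x)\big)\dd x\le CkN^{-1-1/d}.
\end{equation}

Next we show that
\begin{equation}\label{eq:uniform}
\E\sup_{Q\in\cQ_{N,\Lambda}}\Big|\int_\bX\big(\cW(\check P^k_x,Q_x)-\cL^x(Q_x)\big)\dd x\Big|\le C\varepsilon .
\end{equation}
Divide $\bX$ into cubes of side $a=1/\lceil\Lambda N^2\rceil$, and these into subcubes of side $b=a/(3N^6)\ge\Lambda^{-3}/6$. By Chernoff's inequality and the condition on $M$, with probability at least $1-\varepsilon$ every subcube contains at least $k$ features. Condition on features with this property. The $k$ neighbors of any point then lie within distance $b$ of it.

On a cube of side $a$, each $Q\in\cQ_{N,\Lambda}$ stays within $2\varepsilon$ of one element $\nu$ of a fixed $\varepsilon$-net of $\cP_N$. The net has at most $(C/\varepsilon)^{dN}$ elements. Write the average over the cube as an average over shifts of a lattice of spacing $3b$, which has $N^{6d_\bX}$ points. Distinct lattice points have disjoint sets of neighbors. So the bounded variables $\cW(\check P^k_x,\nu)$ at these points are independent, and their means are within $Lb$ of $\cL^x(\nu)$. By Hoeffding's inequality, the expected maximum over the net of the centered lattice averages is at most $C\sqrt{N\log(2N)/N^6}\le C\varepsilon$. This proves \eqref{eq:uniform}.

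By \eqref{eq:uniform} and the minimality of $\tilde P$, \eqref{eq:competitor} holds in expectation with $\tilde P$ in place of $Q^*$. Let $S_x>0$ be the number in Theorem~\ref{thm:growth} for $\mu=P_x$ and $\nu=\tilde P_x$. Then $\E\int_\bX S_x\dd x\le C(k/N)^{(d+1)/d}$. Theorem~\ref{thm:growth} and Jensen's inequality finish the proof.
\end{proof}

\section{Weakness and potential improvement}\label{sec:weak}
\textbf{Low dimensions.} For $d=3,4$ we have proved the optimal order in $\cW_k$ but not in $\cW$. The loss comes from the tail bounds \eqref{eq:tail} and \eqref{eq:long}. If they held with a sufficiently large exponent, the same proof would give $\beta=1$. Dimension two is not covered.

\textbf{Range of $N$.} The exponent $c_*$ produced by the proof is small, and we have not optimized it. The largest admissible $N$, and the exact order of the bias when $N=\infty$, remain open.

\textbf{Amount of data.} The conditions on $\Lambda$ and $M$ in Theorem~\ref{thm:cond} are crude. The theorem shows that the model improves on its labels and, for $d\ge5$, makes optimal use of its atoms. It does not improve the rate in $M$.

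\textbf{Implementation.} The results concern minimizers of the exact Euclidean loss. Theorem~\ref{thm:growth} extends them to any output whose loss is within $O(kN^{-1-1/d})$ of the minimum. We do not show that gradient descent reaches this accuracy. The experiments in \cite{BCJ24} use $N=k$, the $\ell_1$ norm and a sparsified Sinkhorn plan, so our theorems do not apply to them directly. Strict convexity of the norm is used in an essential way, through \eqref{eq:ray} and Lemma~\ref{lem:limit}.

\begin{thebibliography}{BGKL18}\small
\bibitem[BB13]{BB13} F. Barthe and C. Bordenave. Combinatorial optimization over two random point sets. \emph{S\'eminaire de Probabilit\'es XLV}, Springer, 2013.
\bibitem[BC87]{BC87} J. Beck and W. W. L. Chen. \emph{Irregularities of Distribution}. Cambridge University Press, 1987.
\bibitem[B+17]{B+17} M. G. Bellemare et al. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.
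\bibitem[BCJ24]{BCJ24} C. B\'en\'ezet, Z. Cheng and S. Jaimungal. Learning conditional distributions on continuous spaces. arXiv:2406.09375, 2024.
\bibitem[BJGR19]{BJGR19} E. Bernton, P. E. Jacob, M. Gerber and C. P. Robert. On parameter estimation with the Wasserstein distance. \emph{Inf. Inference} 8, 2019.
\bibitem[BGKL18]{BGKL18} J. Bigot, R. Gouet, T. Klein and A. L\'opez. Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. \emph{Electron. J. Stat.} 12, 2018.
\bibitem[BDN26]{BDN26} S. Bo\"it\'e, J. Delon and K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
\bibitem[BCT97]{BCT97} L. Brandolini, L. Colzani and G. Travaglini. Average decay of Fourier transforms and integer points in polyhedra. \emph{Ark. Mat.} 35, 1997.
\bibitem[DY95]{DY95} V. Dobri\'c and J. E. Yukich. Asymptotics for transportation cost in high dimensions. \emph{J. Theoret. Probab.} 8, 1995.
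\bibitem[Efr04]{Efr04} B. Efron. The estimation of prediction error: covariance penalties and cross-validation. \emph{J. Amer. Statist. Assoc.} 99, 2004.
\bibitem[F+20]{F+20} K. Fatras, Y. Zine, R. Flamary, R. Gribonval and N. Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. \emph{AISTATS}, 2020.
\bibitem[FG15]{FG15} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem[GT21]{GT21} M. Goldman and D. Trevisan. Convergence of asymptotic costs for random Euclidean matching problems. \emph{Probab. Math. Phys.} 2, 2021.
\bibitem[HS13]{HS13} M. Huesmann and K.-T. Sturm. Optimal transport from Lebesgue to Poisson. \emph{Ann. Probab.} 41, 2013.
\bibitem[LP17]{LP17} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
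\bibitem[PMK26]{PMK26} S. Park, K.-S. Moon and H. Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.
\bibitem[SEKS21]{SEKS21} J. Stanczuk, C. Etmann, L. M. Kreusser and C.-B. Sch\"onlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678, 2021.
\bibitem[Ste93]{Ste93} E. M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem[Wil81]{Wil81} S. A. Williams. Analyticity of the boundary for Lipschitz domains without the Pompeiu property. \emph{Indiana Univ. Math. J.} 30, 1981.
\end{thebibliography}
\end{document}
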